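# Dimension-Free Query Complexity for Zeroth-Order Nonconvex Optimization with Black-Box Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth nonconvex optimization in $d$ variables with $m$ inequality constraints, when only function values can be observed. Jin et al. (2025) find an $\epsilon$-stationary point of the Lagrangian with $\mathcal O(d/\epsilon^4)$ queries, using $\mathcal O(1)$ queries per step. Methods with more expensive steps need $\mathcal O(d/\epsilon^2)$ queries. We improve on both results under the assumptions of Jin et al. Let $L$ be the smoothness constant and $\Delta$ the initial gap. Our first method is deterministic and needs $\mathcal O(dL\Delta/\epsilon^2)$ queries, with as few as two per step. Our second method, which gives the main result, uses $2m+3$ queries per step and $\mathcal O((\tau+mL)\Delta/\epsilon^2)$ in total. Here $\tau\le dL$ bounds the sum of the positive eigenvalues of the Lagrangian Hessian at each point. This bound does not involve $d$ and requires no constraint qualification. In high dimension it is optimal whenever $mL=\mathcal O(\tau)$. We also show that any method may need $\Omega(\min\{m,d\})$ queries before it makes any progress.

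## 1 Introduction

When a system is available only through a simulator or through measurements, its constraints are often as opaque as its cost. We consider

$$\min_{x\in\mathbb R^d}h(x)\qquad\text{s.t.}\quad c_j(x)\le 0,\quad j=1,\dots,m, \tag{1}$$

where $m\ge1$ and all functions are smooth and possibly nonconvex. A query at $x$ returns the exact vector $F(x)=(h(x),c(x))\in\mathbb R^{m+1}$ and no derivatives.

A zeroth-order method for (1) has two costs: the number of queries in one step, and the number needed to reach a given accuracy. Jin et al. (2025) showed that the first can be made constant while the second remains $\mathcal O(d/\epsilon^4)$. Other methods attain $\mathcal O(d/\epsilon^2)$ by estimating a full or projected Jacobian at each step (Davar and Grapiglia, 2024; Zhang and Zardini, 2026).

All these bounds are proportional to $d$. Without constraints, that factor is often avoidable, because the cost of random search is governed by the trace of the Hessian (Malladi et al., 2023; Yue et al., 2023; Peng et al., 2026). The unconstrained argument does not carry over to (1), since a random direction typically violates an active constraint to first order. This leads to our question: *can black-box constraints be handled with cheap steps and a total cost that does not grow with the dimension?* We show that they can.

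### 1.1 Main Contributions

As in Jin et al. (2025), we work with

$$\min_{x\in\mathbb R^d}\max_{y\in\mathcal Y}f(x,y),\qquad f(x,y)=h(x)+y^{\mathsf T}c(x),\qquad \mathcal Y=\{y\in\mathbb R^m:0\le y\le\bar y\}. \tag{2}$$

**Table 1.** Single-step and overall query bounds.

| Algorithm | Queries per step | Overall queries |
|---|---|---|
| ZOAGP (Xu et al., 2024) | $\mathcal O(d)$ | $\mathcal O(d/\epsilon^4)$ |
| ZOB-SGDA (Jin et al., 2025) | $b+1$, any $1\le b\le d$ | $\mathcal O(d/\epsilon^4)$ |
| TRFD (Davar and Grapiglia, 2024) | $\mathcal O(d)$ | $\mathcal O(d/\epsilon^2)$ |
| ZO-RS-SQP (Zhang and Zardini, 2026) | $\widetilde{\mathcal O}(m)$ | $\mathcal O(d/\epsilon^2)$ |
| **ZOB-PL (Theorem 1)** | $b+1$, any $1\le b\le d$ | $\mathcal O(dL\Delta/\epsilon^2)$ |
| **ZOS-PL (Theorem 2)** | $2m+3$ | $\mathcal O((\tau+mL)\Delta/\epsilon^2)$ |

*Note: TRFD and ZO-RS-SQP use their own first-order criticality measures. The analysis of ZO-RS-SQP assumes exact directional derivatives and a uniform constraint qualification.*

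**An $\epsilon^{-2}$ Rate for Every Block Size.** The *zeroth-order block prox-linear* method (ZOB-PL) has the same assumptions and the same queries per step as ZOB-SGDA. With $N=\lceil d/b\rceil$ blocks and $K$ steps, it improves the rate from $(N/K)^{1/4}$ to $(N/K)^{1/2}$. The guarantee is deterministic and covers both stationarity measures of Jin et al.

**A Dimension-Free Bound.** The *zeroth-order sketched prox-linear* method (ZOS-PL) replaces $dL$ by $\tau+mL$. Smoothness already implies $\tau\le dL$, so no assumption is added. For $m<d$ the bound is never worse in order than $dL\Delta/\epsilon^2$, and it is smaller by a factor of order $d$ when $m$ and $\tau/L$ are bounded. To our knowledge, it is the first dimension-free bound for nonconvex black-box constraints. The main tool is a tail bound for Taylor remainders under Gaussian perturbations (Lemma 3), which allows the Hessian to vary from point to point.

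**A Lower Bound on the Cost of Progress.** Theorem 3 shows that $\Omega(\min\{m,d\})$ queries can be necessary to decrease the penalty function at all, even when $\tau=0$.

### 1.2 Related Work

**Zeroth-Order Min-Max Methods.** Xu et al. (2024) and Jin et al. (2025) treat (2) by descent-ascent. For general nonconvex-concave problems, Zhang, Xu and So (2026) obtain first-order complexities of order $\epsilon^{-5/2}$ and $\epsilon^{-3}$ for the two usual stationarity notions, with matching lower bounds for projected zero-respecting methods. Those lower bounds do not apply here, because one query reveals the whole function $f(x,\cdot)$.

**Prox-Linear and Subspace Methods.** The prox-linear step and its $\epsilon^{-2}$ iteration bound are classical (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). Davar and Grapiglia (2024) analyze a finite-difference trust-region version. Our first method combines this step with a table of old derivatives, an idea from incremental aggregated gradients (Blatt et al., 2007) and SEGA (Hanzely et al., 2018).

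Random subspaces have been used for least squares (Cartis et al., 2022) and for constrained problems (Nozawa et al., 2023). The closest algorithm to ZOS-PL is that of Zhang and Zardini (2026), who also embed the span of the $m+1$ gradients. Their analysis bounds curvature in operator norm, and the factor $d$ remains.

**Trace-Dependent Bounds.** For unconstrained problems, Peng et al. (2026) prove an $\mathcal O(\tau\Delta/\epsilon^2)$ bound under a pointwise condition on the positive Hessian eigenvalues, together with a matching lower bound. We use a global version of their curvature parameter. Without a trace bound, $\Omega(dL\Delta/\epsilon^2)$ queries are necessary in high dimension (Xia and Yuan, 2026).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\mathcal P_{\mathcal Y}$ for the projection onto $\mathcal Y$. For a symmetric matrix $H$, $\operatorname{tr}_+H$ is the sum of its positive eigenvalues. It equals the maximum of $\operatorname{tr}(PH)$ over orthogonal projectors $P$, so it is convex in $H$.

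### 2.1 Assumptions and Stationarity Measure

Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)=h(x)+\sum_j\bar y_j[c_j(x)]_+$. One query evaluates this penalty function. We use the two assumptions of the main theorem of Jin et al. (2025).

**Assumption 1.** The box $\mathcal Y$ is bounded, and $\Phi(x_0)-\inf\Phi\le\Delta<\infty$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d\times\mathcal Y$.

For each $y$, the Hessian $\nabla^2_{xx}f(x,y)$ then exists for almost every $x$. We fix a number $\tau\in[0,dL]$ such that

$$\operatorname{tr}_+\nabla_{xx}^2f(x,y)\le\tau\qquad\text{for every }y\in\mathcal Y\text{ and almost every }x. \tag{3}$$

The choice $\tau=dL$ is always valid, but much smaller values occur. For example, suppose $h$ and each $c_j$ are averages of terms $\phi(\langle a,x\rangle)$ with $\|a\|\le1$ and $|\phi'|,|\phi''|\le1$, as in constrained linear classification. Then (3) holds with a bound of $1+\|\bar y\|_1$ in every dimension.

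Jin et al. call $(x,y)$ $\epsilon$-stationary if $\|\mathfrak g_\beta(x,y)\|\le\epsilon$ or $\|\nabla\Phi_{1/2L}(x)\|\le\epsilon$. Here $\beta$ is their dual step size, and

$$\mathfrak g_\beta(x,y)=\begin{pmatrix}\nabla_xf(x,y)\\ \beta^{-1}\big(y-\mathcal P_{\mathcal Y}[y+\beta c(x)]\big)\end{pmatrix},\qquad \Phi_{1/2L}(x)=\min_u\{\Phi(u)+L\|u-x\|^2\}.$$

We control all these quantities at once, through

$$\mathcal M(x,y)=\max\Big\{\sup_{\beta>0}\|\mathfrak g_\beta(x,y)\|,\ \|\nabla\Phi_{1/2L}(x)\|\Big\}.$$

The analysis uses the gap and the residual

$$\Gamma(x,y)=\Phi(x)-f(x,y)\ge0,\qquad \mathcal S(x,y)=\big(\|\nabla_xf(x,y)\|^2+2L\,\Gamma(x,y)\big)^{1/2}.$$

**Lemma 1.** *For $(x,y)\in\mathbb R^d\times\mathcal Y$, let $y^+=\mathcal P_{\mathcal Y}[y+c(x)/L]$. Then $\mathcal M(x,y^+)\le2\mathcal S(x,y)$.*

In our complexity bounds we assume $\epsilon^2\le L\Delta$, and $\mathcal O(\cdot)$ hides only absolute constants.

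### 2.2 Finite Differences and the Prox-Linear Step

Queries at $x$ and $x+ru$ give a difference quotient of $f(\cdot,y)$ for all $y$ simultaneously. It is affine in $y$, and smoothness gives

$$\left|\frac{f(x+ru,y)-f(x,y)}r-\langle\nabla_xf(x,y),u\rangle\right|\le\frac{Lr}2\|u\|^2. \tag{4}$$

Collecting $n$ such quotients gives an affine map $a:\mathcal Y\to\mathbb R^n$. For $\eta>0$, define $(\hat w,\hat y)=\mathrm{PL}_\eta(x,a)$ by

$$\hat y\in\arg\min_{y\in\mathcal Y}\Big\{\Gamma(x,y)+\frac\eta2\|a(y)\|^2\Big\},\qquad\hat w=-\eta\,a(\hat y),$$

breaking ties by least norm. This is a convex quadratic program in $m$ variables, and solving it takes no further queries.

**Lemma 2.** *Let $M(w)=\max_{y\in\mathcal Y}\{f(x,y)+\langle a(y),w\rangle\}$ and $\Psi(w)=M(w)+\|w\|^2/(2\eta)$. Then*

$$M(\hat w)=\Phi(x)-\Gamma(x,\hat y)-\frac{\|\hat w\|^2}\eta,\qquad \Psi(w)\ge\Psi(\hat w)+\frac{\|w-\hat w\|^2}{2\eta}\quad\text{for all }w.$$

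Both lemmas are variants of standard facts. Appendix A proves them.

## 3 Zeroth-Order Block Prox-Linear Method

### 3.1 Algorithm Design

Partition the coordinates into $N=\lceil d/b\rceil$ blocks $\mathcal I_0,\dots,\mathcal I_{N-1}$ of size at most $b$. The method stores the latest difference quotient of $F$ along each coordinate. Because it stores all components of $F$, the table stays useful when the multiplier changes, and the multiplier need not move slowly.

> **Algorithm 1 (ZOB-PL).** Input: $x_0$, $K$, block size $b$, radius $r$.
>
> Set $T_i=(F(x_0+re_i)-F(x_0))/r$ for $i=1,\dots,d$. For $k=0,\dots,K-1$:
>
> 1. For $i\in\mathcal I_{k\bmod N}$, replace $T_i$ by $(F(x_k+re_i)-F(x_k))/r$.
> 2. Define $a_k(y)_i=\langle T_i,(1,y)\rangle$ and compute $(w_k,y_k)=\mathrm{PL}_{1/(4L)}(x_k,a_k)$.
> 3. Set $x_{k+1}=x_k+w_k/N$.
>
> Output: the pairs $(x_k,y_k^+)$, with $y_k^+=\mathcal P_{\mathcal Y}[y_k+c(x_k)/L]$.

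Initialization takes $d+1$ queries, and each step takes at most $b+1$.

### 3.2 Convergence Results of ZOB-PL

**Theorem 1.** *Under Assumptions 1 and 2, for every $1\le b\le d$ and $r>0$, ZOB-PL satisfies*

$$\frac1K\sum_{k=0}^{K-1}\mathcal S(x_k,y_k)^2\le\frac{25NL\Delta}K+4dL^2r^2.$$

The proof is in Appendix B. Lemma 1 and the inequality $(b+1)N\le4d$ give the query bound.

**Corollary 1.** *With $K=\lceil200NL\Delta/\epsilon^2\rceil$ and $r\le\epsilon/(6L\sqrt d)$, ZOB-PL achieves $\frac1K\sum_{k<K}\mathcal M(x_k,y_k^+)\le\epsilon$ using $\mathcal O(dL\Delta/\epsilon^2)$ queries.*

## 4 Zeroth-Order Sketched Prox-Linear Method

### 4.1 Algorithm Design

Estimating the Jacobian even once costs $d$ queries. The second method therefore solves the prox-linear problem along $b$ fresh Gaussian directions and never forms the Jacobian.

> **Algorithm 2 (ZOS-PL).** Input: $x_0$, $K$, block size $b$, step size $\eta$, radius $r$.
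>
> Query $x_0$. For $k=0,\dots,K-1$:
>
> 1. Draw $U_k=[u_1,\dots,u_b]\in\mathbb R^{d\times b}$ with independent $\mathcal N(0,1/b)$ entries.
> 2. Query the points $x_k+ru_i$ and define $a_k(y)_i=(f(x_k+ru_i,y)-f(x_k,y))/r$.
> 3. Let $w_k$ be the first component of $\mathrm{PL}_\eta(x_k,a_k)$. Let $y_k$ be the second component of $\mathrm{PL}_{1/L}(x_k,a_k)$.
> 4. Query $\tilde x=x_k+U_kw_k$. Set $x_{k+1}=\tilde x$ if $\Phi(\tilde x)<\Phi(x_k)$, and $x_{k+1}=x_k$ otherwise.
>
> Output: the pairs $(x_k,y_k^+)$, with $y_k^+=\mathcal P_{\mathcal Y}[y_k+c(x_k)/L]$.

Each step takes $b+1$ queries.

### 4.2 Convergence Analysis of ZOS-PL

**Theorem 2 (main result).** *Suppose Assumptions 1 and 2 hold and $m<d$. Let $b\ge2(m+1)$, $r>0$, and $0<\eta\le(96L+8\tau/b)^{-1}$. Then ZOS-PL satisfies*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathcal S(x_k,y_k)\le320\sqrt{\frac{\Delta}{\eta K}}+2\cdot10^5\,d^3Lr.$$

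The dimension appears only next to the radius $r$, which does not affect the number of queries. We have not optimized the constants or the power of $d$.

The proof, in Appendix C, rests on the following observations. When $d\gg b$, the step $U_kw_k$ has squared length about $(d/b)\|w_k\|^2$, so the usual descent lemma loses a factor $d/b$. However, almost all of this length is orthogonal to the $m+1$ gradients, and exact directional derivatives reveal nothing about that component. It is therefore still Gaussian after the quadratic program has chosen the step.

A Gaussian displacement raises each $f(\cdot,y)$, on average, by an amount controlled by $\tau$. An average is not enough, because $\Phi$ is a maximum over the $2^m$ vertices of $\mathcal Y$. Lemma 3 supplies an exponential tail, so that this maximum adds only $\mathcal O(mL)$ to $\tau$.

**Corollary 2.** *Take $\eta=(96L+8\tau/b)^{-1}$ and $r\le10^{-6}\epsilon/(d^3L)$ in Theorem 2. Then $\frac1K\sum_{k<K}\mathbb E\,\mathcal M(x_k,y_k^+)\le\epsilon$ holds after*

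$$K=\mathcal O\!\left(\Big(L+\frac\tau b\Big)\frac{\Delta}{\epsilon^2}\right)\text{ steps, using }\ \mathcal O\!\left(\frac{(\tau+bL)\Delta}{\epsilon^2}\right)\text{ queries.}$$

*Consequently, for all $m$ and $d$, this accuracy is attainable with*

$$\mathcal O\!\left(\frac{(\tau+\min\{m,d\}L)\,\Delta}{\epsilon^2}\right) \tag{5}$$

*queries.*

The first claim follows from Theorem 2 and Lemma 1. For (5), take $b=2(m+1)$ if $m<d$, and use Corollary 1 otherwise. To obtain a single output, run with accuracy $\epsilon/3$ and choose $k$ uniformly. Markov's inequality then gives $\mathcal M(x_k,y_k^+)\le\epsilon$ with probability at least $2/3$.

## 5 Discussions

**Block size and unknown curvature.** Jin et al. (2025) ask for bounds that show the effect of the block size. Corollary 2 gives one for ZOS-PL. The bound on the number of steps falls like $1/b$ until $b$ reaches about $\tau/L$, and larger blocks only add queries.

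The value of $\tau$ need not be known. In each step, try $\eta=2^{-j}/(96L)$ for $0\le j\le\lceil\log_2(1+d/b)\rceil$ with the same $U_k$, and keep the best point. One of these step sizes is admissible and within a factor two of the largest admissible one. The proof uses only a lower bound on the decrease of $\Phi$, so it still applies. With $b=2(m+1)+\lceil\log d\rceil$, the total cost is $\mathcal O((\tau+(m+\log d)L)\Delta/\epsilon^2)$.

**Optimality.** Suppose $\tau\ge L$ and $d\ge\tau\Delta/\epsilon^2$. Peng et al. (2026) prove that a randomized method needs $\Omega(\tau\Delta/\epsilon^2)$ values to find $\|\nabla h(x)\|\le\epsilon$ with probability $2/3$. Their hard functions are $L$-smooth, have gap at most $\Delta$, and satisfy $\nabla^2h\preceq H$ everywhere for some $H\succeq0$ with $\operatorname{tr}H\le\tau$. They therefore satisfy (3). Adding the constraints $c_j\equiv-1$ transfers the bound to the criterion $\|\mathfrak g_\beta\|\le\epsilon$. In this range, (5) is optimal up to an absolute constant whenever $mL=\mathcal O(\tau)$.

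The next result, proved in Appendix D, shows that some linear dependence on $\min\{m,d\}$ is also necessary.

**Theorem 3.** *Let $L,\epsilon>0$ and $n=\min\{d,\lfloor m/2\rfloor\}$. For every randomized algorithm making at most $n/16-1$ queries, there is an instance satisfying Assumptions 1 and 2, with $\tau=0$ and $\Delta=12\epsilon^2/L$, on which the following holds with probability at least $3/4$:*

1. *No queried point has a smaller value of $\Phi$ than $x_0$.*
2. *The output $(x,y)\in\mathbb R^d\times\mathcal Y$ has $\|\nabla\Phi_{1/2L}(x)\|>\epsilon$, and $\|\mathfrak g_\beta(x,y)\|>\epsilon$ for all $0<\beta\le1/L$.*

Thus, for $m<d$, a step that guarantees descent without prior information cannot use fewer than order $m$ queries. We do not know whether the full product $mL\Delta/\epsilon^2$ is necessary when $\tau\ll mL$.

**Relation to KKT points.** The gap can be written as

$$\Gamma(x,y)=\sum_j\big((\bar y_j-y_j)[c_j(x)]_++y_j[-c_j(x)]_+\big).$$

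If $y\le\bar y/2$ and $\mathcal S(x,y)\le\epsilon$, it follows that

$$\|\nabla_xf(x,y)\|\le\epsilon,\qquad\sum_j\bar y_j[c_j(x)]_+\le\frac{\epsilon^2}L,\qquad\sum_jy_j|c_j(x)|\le\frac{\epsilon^2}{2L}.$$

Infeasibility and complementarity are then of order $\epsilon^2$. As in Jin et al., passing from (2) to (1) requires multipliers that stay away from $\bar y$.

**Computational cost.** Our gains concern queries to an exact oracle. Each step solves quadratic programs in $m$ variables, and the two methods store a $d\times(m+1)$ table and a $d\times b$ matrix, respectively. ZOB-SGDA needs less memory and less arithmetic per step.

## 6 Conclusion

Under the assumptions of Jin et al. (2025), two queries per step suffice for a total of $\mathcal O(dL\Delta/\epsilon^2)$. With $2m+3$ queries per step, the total falls to $\mathcal O((\tau+mL)\Delta/\epsilon^2)$, which is free of the dimension. The main open question is the exact dependence on $m$ when there are many constraints and little curvature.

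# Appendices

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $\Gamma=\Gamma(x,y)$, $g=\|\nabla_xf(x,y)\|$ and $s=y^+-y$. The vector $\nu=c(x)-Ls$ lies in the normal cone of $\mathcal Y$ at $y^+$. Hence $\langle\nu,s\rangle\ge0$, which gives

$$L\|s\|^2\le\langle c(x),s\rangle=f(x,y^+)-f(x,y)\le\Gamma.$$

For every $\beta>0$ we have $y^+=\mathcal P_{\mathcal Y}[y^++\beta\nu]$. By nonexpansiveness, the dual component of $\mathfrak g_\beta(x,y^+)$ has norm at most $\|c(x)-\nu\|=L\|s\|\le\sqrt{L\Gamma}$. By Assumption 2, the primal component has norm at most $g+\sqrt{L\Gamma}$. Therefore

$$\|\mathfrak g_\beta(x,y^+)\|^2\le2g^2+3L\Gamma\le2\mathcal S(x,y)^2.$$

Next, let $\hat x$ minimize the $L$-strongly convex function $\Phi+L\|\cdot-x\|^2$, and put $\rho=\|\hat x-x\|$. Then

$$\Phi(x)\ge\Phi(\hat x)+\tfrac32L\rho^2,\qquad\Phi(\hat x)\ge f(\hat x,y)\ge f(x,y)-g\rho-\tfrac12L\rho^2.$$

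Thus $L\rho^2\le\Gamma+g\rho\le\Gamma+g^2/(2L)+L\rho^2/2$, so $L\rho\le\mathcal S(x,y)$. Finally, $\|\nabla\Phi_{1/2L}(x)\|=2L\rho$. ∎

**Proof of Lemma 2.** Since $f(x,\cdot)$ and $a$ are affine, the optimality condition for $\hat y$ reads

$$f(x,y)-f(x,\hat y)+\langle a(y)-a(\hat y),\hat w\rangle\le0\qquad\text{for all }y\in\mathcal Y.$$

So $\hat y$ attains the maximum in $M(\hat w)$, and $M(\hat w)=f(x,\hat y)-\|\hat w\|^2/\eta$. This is the first claim. For any $w$,

$$\Psi(w)\ge f(x,\hat y)+\langle a(\hat y),w\rangle+\frac{\|w\|^2}{2\eta}=\Psi(\hat w)+\frac{\|w-\hat w\|^2}{2\eta}.\qquad∎$$

## B Proof of Theorem 1

Write $\Gamma_k=\Gamma(x_k,y_k)$ and define

$$\theta_k=\max_{y\in\mathcal Y}\|a_k(y)-\nabla_xf(x_k,y)\|,\qquad G=\sum_{k<K}\Gamma_k,\qquad W^2=\sum_{k<K}\|w_k\|^2,\qquad\delta=\frac{\sqrt d\,Lr}2.$$

**Step 1: Bound the error of the table.** At step $k$, entry $i$ was last computed at some $x_{t_i}$ with $\max\{0,k-N+1\}\le t_i\le k$. Let $D_t$ be the projector onto the coordinates $\{i:t_i\le t\}$. For each $y$, the vector with entries $\partial_{x_i}f(x_k,y)-\partial_{x_i}f(x_{t_i},y)$ equals

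$$\sum_{t=\max\{0,k-N+1\}}^{k-1}D_t\big(\nabla_xf(x_{t+1},y)-\nabla_xf(x_t,y)\big).$$

Together with (4), this gives $\theta_k\le\delta+\frac LN\sum_{j=1}^{N-1}\|w_{k-j}\|$, where $w_t=0$ for $t<0$. By Minkowski's inequality,

$$\Big(\sum_{k<K}\theta_k^2\Big)^{1/2}\le LW+\delta\sqrt K. \tag{6}$$

**Step 2: Bound the decrease of $\Phi$.** Let $M_k$ be the model in Lemma 2 for $(x_k,a_k)$. Smoothness gives

$$\Phi(x_k+s)\le M_k(s)+\theta_k\|s\|+\tfrac L2\|s\|^2.$$

The function $M_k$ is convex and $M_k(0)=\Phi(x_k)$. Taking $s=w_k/N$ and using Lemma 2, we obtain

$$N\big(\Phi(x_k)-\Phi(x_{k+1})\big)\ge\Gamma_k+\tfrac72L\|w_k\|^2-\theta_k\|w_k\|.$$

Sum over $k$, and apply Cauchy–Schwarz and (6):

$$N\Delta\ge G+\tfrac52LW^2-\delta\sqrt K\,W\ge G+2LW^2-\frac{\delta^2K}{2L}. \tag{7}$$

**Step 3: Bound the residual.** We have $\|\nabla_xf(x_k,y_k)\|\le4L\|w_k\|+\theta_k$. By (6) and (7),

$$\begin{aligned}\sum_{k<K}\mathcal S(x_k,y_k)^2&\le2LG+(5LW+\delta\sqrt K)^2\\&\le25L(G+2LW^2)+2\delta^2K\le25NL\Delta+\tfrac{29}2\delta^2K.\end{aligned}$$

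Since $\frac{29}2\delta^2\le4dL^2r^2$, the theorem follows. ∎

## C Proof of Theorem 2

### C.1 Supporting Lemmas for Theorem 2

We use Talagrand's (1996) transportation inequality. It states that if $\gamma$ is the standard Gaussian measure on $\mathbb R^d$ and $\mathrm{KL}(\nu\|\gamma)<\infty$, then there is a coupling $\zeta\sim\nu$, $\xi\sim\gamma$ with

$$\mathbb E\|\zeta-\xi\|^2\le2\,\mathrm{KL}(\nu\|\gamma).$$

The passage from this inequality to exponential moments follows Bobkov and Götze (1999). We combine it with a sup-convolution, the regularization used by Lasry and Lions (1986), and show that this operation at most doubles the positive trace of the Hessian.

**Lemma 3.** *Let $\phi:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, with $\operatorname{tr}_+\nabla^2\phi\le\tau$ almost everywhere. Put $R(s)=\phi(s)-\phi(0)-\langle\nabla\phi(0),s\rangle$. Let $X\sim\mathcal N(v,\sigma^2P)$, where $\sigma>0$ and $P$ is an orthogonal projector. Then*

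$$\log\mathbb E\exp\frac{R(X)}{2L\sigma^2}\le\frac{L\|v\|^2+\sigma^2\tau}{2L\sigma^2}. \tag{8}$$

*In particular, for every $t\ge0$,*

$$\mathbb P\big(R(X)>L\|v\|^2+\sigma^2(\tau+2Lt)\big)\le e^{-t}.$$

*Proof.* Assume first that $\phi$ is $C^2$. Define

$$\psi(x)=\max_z\{R(z)-L\|z-x\|^2\}.$$

The maximand is strongly concave, and its maximizer $z(x)$ solves $z-\nabla R(z)/(2L)=x$. By the inverse function theorem, $z(\cdot)$ is $C^1$. Since $\nabla\psi(x)=2L(z(x)-x)=\nabla R(z(x))$, we get

$$\nabla^2\psi(x)=H\Big(I-\frac H{2L}\Big)^{-1},\qquad H=\nabla^2\phi(z(x)).$$

An eigenvalue $\mu\in[-L,L]$ of $H$ becomes $\mu/(1-\mu/(2L))$, which has the same sign and at most twice the magnitude. Hence $\nabla^2\psi$ is bounded, and $\operatorname{tr}(P\nabla^2\psi)\le\operatorname{tr}_+\nabla^2\psi\le2\tau$. Moreover, $R(z)\le L\|z\|^2/2$ implies $\psi(v)\le L\|v\|^2$.

For $\xi\sim\gamma$, the heat equation now gives

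$$\mathbb E\psi(v+\sigma P\xi)=\psi(v)+\frac{\sigma^2}2\int_0^1\mathbb E\operatorname{tr}\big(P\nabla^2\psi(v+\sigma\sqrt t\,P\xi)\big)\,dt\le L\|v\|^2+\sigma^2\tau. \tag{9}$$

Let $G(z)=R(v+\sigma Pz)/(2L\sigma^2)$. Since $|G(z)|\le(\|v\|/\sigma+\|z\|)^2/4$, the probability measure $\nu\propto e^G\gamma$ is well defined and has finite relative entropy. With Talagrand's coupling,

$$\log\int e^G\,d\gamma=\int G\,d\nu-\mathrm{KL}(\nu\|\gamma)\le\mathbb E\Big[G(\zeta)-\tfrac12\|\zeta-\xi\|^2\Big].$$

The definition of $\psi$ gives

$$R(v+\sigma P\zeta)-L\sigma^2\|\zeta-\xi\|^2\le\psi(v+\sigma P\xi).$$

Dividing by $2L\sigma^2$, taking expectations and using (9) proves (8).

For general $\phi$, convolve with smooth, compactly supported probability kernels shrinking to a point. This preserves the Lipschitz constant of the gradient. It also preserves the trace bound, because $\operatorname{tr}_+$ is convex. The remainders converge pointwise to $R$, so Fatou's lemma gives (8). The tail bound follows from Markov's inequality. ∎

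**Lemma 4.** *Let $q\ge2$ and $b\ge2q$. Let $Z\in\mathbb R^{q\times b}$ have independent $\mathcal N(0,1/b)$ entries, and put $\kappa=\max\{1,1/\sigma_{\min}(Z)\}$. Then*

$$\mathbb P(\|Z\|>3)\le\tfrac1{20},\qquad\mathbb P(\kappa>11)\le\tfrac18,\qquad\mathbb E\kappa^2\le100.$$

*Proof.* For the standard Gaussian matrix $G=\sqrt b\,Z$, with $p=b-q+1$ and $t>0$, we have

$$\mathbb P\big(\|G\|>\sqrt b+\sqrt q+t\big)\le e^{-t^2/2},\qquad\mathbb P\Big(\frac1{\sigma_{\min}(G)}\ge t\Big)\le\frac1{\sqrt{2\pi p}}\Big(\frac{e\sqrt b}{pt}\Big)^p.$$

These are Davidson and Szarek (2001, Theorem II.13) and Halko et al. (2011, Proposition A.3). The first, with $t=5/2$ and $b\ge4$, gives the first claim.

Since $p\ge\max\{3,b/2\}$, the second gives $\mathbb P(\kappa>2es)\le s^{-3}$ for $s\ge1$. Taking $s=2$ proves the second claim. Integrating the tail gives $\mathbb E\kappa^2\le12e^2<100$. ∎

### C.2 Formal Proof of Theorem 2

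Let $\mathcal S_*(x)=\min_{y\in\mathcal Y}\mathcal S(x,y)$. In Steps 1–4 we condition on the history before step $k$, and write $x,U,a,w$ for $x_k,U_k,a_k,w_k$.

**Step 1: Introduce the exact sketch.** Let

$$a^\circ(y)=U^{\mathsf T}\nabla_xf(x,y),\qquad(w^\circ,y^\circ)=\mathrm{PL}_\eta(x,a^\circ),\qquad\omega=\|w^\circ\|.$$

Let $M,\Psi$ and $M^\circ,\Psi^\circ$ be the functions of Lemma 2 for $a$ and $a^\circ$. By (4),

$$\delta:=\max_{y\in\mathcal Y}\|a(y)-a^\circ(y)\|\le\frac{Lr}2\Big(\sum_i\|u_i\|^4\Big)^{1/2}\le\frac{Lr}2\|U\|_F^2. \tag{10}$$

The gradients $\nabla_xf(x,y)$, $y\in\mathcal Y$, lie in a subspace of dimension $m+1$ that depends only on $x$. Let the columns of $Q$ be an orthonormal basis of this subspace. Set $Z=Q^{\mathsf T}U$ and $P=I-QQ^{\mathsf T}$.

The matrices $Z$ and $PU$ are independent, and Lemma 4 applies to $Z$ with $q=m+1$. Since $a^\circ(y)=Z^{\mathsf T}Q^{\mathsf T}\nabla_xf(x,y)$, the vector $w^\circ$ is a function of $Z$ alone. The same identity shows that, for all $y\in\mathcal Y$,

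$$\mathcal S(x,y)\le\kappa\,\mathcal S^\circ(y),\qquad\text{where}\quad\mathcal S^\circ(y)=\big(\|a^\circ(y)\|^2+2L\Gamma(x,y)\big)^{1/2}. \tag{11}$$

**Step 2: Bound the curvature along the exact step.** Define

$$R_y(s)=f(x+s,y)-f(x,y)-\langle\nabla_xf(x,y),s\rangle.$$

Conditionally on $Z$,

$$Uw^\circ=QZw^\circ+PUw^\circ\sim\mathcal N\big(QZw^\circ,\ (\omega^2/b)P\big).$$

The remainder $R_y(s)$ is affine in $y$, so its maximum over $\mathcal Y$ is attained at one of at most $2^m$ vertices. Apply Lemma 3 at each vertex with $t=m+2$. Outside an event of probability at most $2^me^{-m-2}\le1/10$,

$$\max_{y\in\mathcal Y}R_y(Uw^\circ)\le\Big(L\|Z\|^2+\frac{\tau+2L(m+2)}b\Big)\omega^2. \tag{12}$$

If $\omega=0$, this holds trivially.

Put $B=5d$. Let $\mathcal E$ be the event on which (12) holds, $\|Z\|\le3$, $\kappa\le11$, and $\|U\|_F^2\le B$. Since $\mathbb E\|U\|_F^2=d$, Lemma 4 and Markov's inequality give

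$$\mathbb P(\mathcal E)\ge1-\tfrac1{10}-\tfrac1{20}-\tfrac18-\tfrac15>\tfrac12.$$

Because $2(m+2)/b\le2$, on $\mathcal E$ we have

$$\max_{y\in\mathcal Y}R_y(Uw^\circ)\le(11L+\tau/b)\,\omega^2. \tag{13}$$

**Step 3: Pass to the finite-difference step.** The actual vector $w$ depends on $PU$, so we compare it with $w^\circ$ deterministically. Put $\rho=\|w-w^\circ\|$ and $D=\delta(2\omega+\rho)$. We have $|\Psi(z)-\Psi^\circ(z)|\le\delta\|z\|$ for all $z$. Applying Lemma 2 to both functions gives

$$\frac{\rho^2}{2\eta}\le\Psi^\circ(w)-\Psi^\circ(w^\circ)\le\Psi(w)-\Psi(w^\circ)+D\le D-\frac{\rho^2}{2\eta}.$$

It follows that $\rho^2\le\eta D$ and

$$M^\circ(w)\le\Psi^\circ(w^\circ)+D=\Phi(x)-\Gamma(x,y^\circ)-\frac{\omega^2}{2\eta}+D. \tag{14}$$

Also, $\delta\rho\le\delta\sqrt{\eta D}\le(D+\eta\delta^2)/2$, so

$$D\le4\delta\omega+\eta\delta^2. \tag{15}$$

Now work on $\mathcal E$. Each $R_y$ is $L$-smooth with $\nabla R_y(0)=0$, and $\|U\|^2\le B$. Therefore

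$$R_y(Uw)-R_y(Uw^\circ)\le LB\big(\omega\rho+\tfrac12\rho^2\big)\le L\omega^2+LB^2\rho^2\le L\omega^2+B^2D,$$

where the last inequality uses $\eta L\le1$. Since $\Phi(x+Uw)\le M^\circ(w)+\max_yR_y(Uw)$, (13) and (14) yield

$$\Phi(x+Uw)\le\Phi(x)-\Gamma(x,y^\circ)-\frac{\omega^2}{2\eta}+\Big(12L+\frac\tau b\Big)\omega^2+2B^2D.$$

The step-size condition says $12L+\tau/b\le1/(8\eta)$. By (15) and Young's inequality,

$$2B^2D\le\frac{\omega^2}{8\eta}+130\eta B^4\delta^2.$$

Using $\omega=\eta\|a^\circ(y^\circ)\|$ and $\eta L\le1$, we conclude that on $\mathcal E$,

$$\begin{aligned}\Phi(x)-\Phi(x+Uw)&\ge\Gamma(x,y^\circ)+\frac{\omega^2}{4\eta}-130\eta B^4\delta^2\\&\ge\frac\eta4\mathcal S^\circ(y^\circ)^2-130\eta B^4\delta^2\\&\ge\eta\Big(\frac{\mathcal S_*(x)^2}{484}-6\cdot10^5d^6L^2r^2\Big).\end{aligned} \tag{16}$$

The last line uses (10), (11), $\kappa\le11$ and $B=5d$.

**Step 4: Bound the residual of the reported multiplier.** By construction, $y_k$ minimizes

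$$\big(\|a(y)\|^2+2L\Gamma(x,y)\big)^{1/2}$$

over $\mathcal Y$. This function differs from $\mathcal S^\circ(y)$ by at most $\delta$. Let $y_*$ minimize $\mathcal S(x,\cdot)$; it does not depend on $U$. By (11),

$$\mathcal S(x,y_k)\le\kappa\,\mathcal S^\circ(y_k)\le\kappa\big(\mathcal S^\circ(y_*)+2\delta\big).$$

Since $\mathbb E\,UU^{\mathsf T}=I$, we have $\mathbb E\,\mathcal S^\circ(y_*)^2=\mathcal S_*(x)^2$. By (10),

$$\mathbb E\delta^2\le\frac{L^2r^2d(d+2)}{4b}\le d^2L^2r^2.$$

Cauchy–Schwarz and Lemma 4 give

$$\mathbb E[\mathcal S(x_k,y_k)\mid x_k]\le10\,\mathcal S_*(x_k)+20dLr. \tag{17}$$

**Step 5: Sum over the iterations.** The acceptance test makes $\Phi(x_k)-\Phi(x_{k+1})$ nonnegative. With conditional probability at least $1/2$, this decrease is also at least the final expression in (16), which depends only on $x_k$. Hence

$$\mathbb E[\Phi(x_k)-\Phi(x_{k+1})\mid x_k]\ge\frac\eta2\Big(\frac{\mathcal S_*(x_k)^2}{484}-6\cdot10^5d^6L^2r^2\Big).$$

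Summing and using Assumption 1, we get

$$\frac1K\sum_{k<K}\mathbb E\,\mathcal S_*(x_k)^2\le\frac{968\Delta}{\eta K}+3\cdot10^8d^6L^2r^2.$$

Jensen's inequality and (17) now give

$$\frac1K\sum_{k<K}\mathbb E\,\mathcal S(x_k,y_k)\le320\sqrt{\frac\Delta{\eta K}}+2\cdot10^5d^3Lr.\qquad∎$$

## D Proof of Theorem 3

**Step 1: Construct a random instance.** Let $A$ be a Haar-distributed $n\times n$ orthogonal matrix, and let $x'$ denote the first $n$ coordinates of $x$. Set $x_0=0$, $h=0$, and

$$\ell(x)=\frac L2Ax'-2\epsilon e_1,\qquad c=(\ell,-\ell,0,\dots,0),\qquad\bar y_j=\lambda:=\frac{6\epsilon}L.$$

Then $\nabla f$ is $(L/\sqrt2)$-Lipschitz and $\tau=0$. Moreover, $\Phi=\lambda\|\ell\|_1$, so $\Phi(x_0)-\inf\Phi=12\epsilon^2/L$.

It suffices to prove the claim, with probability over $A$, for each fixed value of the algorithm's random seed. Averaging then gives one hard matrix for the randomized algorithm.

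**Step 2: Show that no query decreases $\Phi$.** Count the output as one more query, and let $k=\lfloor n/16\rfloor$. A query reveals only $Ax'$. By Gram–Schmidt and padding, we may assume that the algorithm applies $A$ to $k$ adaptively chosen orthonormal vectors whose span contains all the points $x'$.

Given the earlier answers, $A$ is a Haar-distributed isometry from the orthogonal complement of the earlier vectors onto the orthogonal complement of their images. Each new image is therefore uniform on the unit sphere of the latter complement. So the span $V$ of the $k$ images is a uniformly random $k$-dimensional subspace, and

$$\mathbb E\|\mathcal P_Ve_1\|^2=k/n\le1/16.$$

With probability at least $3/4$, we have $\|\mathcal P_Ve_1\|^2\le1/4$. On this event, put $z=\mathcal P_{V^\perp}e_1/\|\mathcal P_{V^\perp}e_1\|^2$. Then $z_1=1$ and $\|z\|^2\le4/3$, so $\|z\|_\infty=1$. Every queried or output point has $Ax'\in V$, and hence $\langle z,\ell(x)\rangle=-2\epsilon$. Therefore

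$$\|\ell(x)\|_1\ge2\epsilon,\qquad\|\ell(x)\|\ge\sqrt3\,\epsilon. \tag{18}$$

The first inequality says $\Phi(x)\ge\Phi(x_0)$, which proves part 1.

**Step 3: Show that the output is not stationary.** Let $p,q\in[0,\lambda]^n$ be the output multipliers of $\ell$ and $-\ell$. Suppose that $\|\mathfrak g_\beta(x,y)\|\le\epsilon$ for some $0<\beta\le1/L$. The primal component gives $\|p-q\|\le2\epsilon/L$.

If $\ell_j(x)\ge0$, the two dual components with index $j$ have magnitudes

$$\min\{\ell_j(x),(\lambda-p_j)/\beta\}\qquad\text{and}\qquad\min\{\ell_j(x),q_j/\beta\}.$$

Since $(\lambda-p_j)+q_j\ge4\epsilon/L$, one of them is at least $\min\{|\ell_j(x)|,2\epsilon\}$. The case $\ell_j(x)<0$ is symmetric. Thus $\|\mathfrak g_\beta(x,y)\|\ge\min\{\|\ell(x)\|,2\epsilon\}>\epsilon$ by (18), a contradiction.

Finally, let $\hat x$ minimize $\Phi+L\|\cdot-x\|^2$, so that $\nabla\Phi_{1/2L}(x)=2L(x-\hat x)\in\partial\Phi(\hat x)$. If $\ell(\hat x)=0$, then $2L\|x-\hat x\|\ge4\|\ell(x)\|>\epsilon$. Otherwise, every element of $\partial\Phi(\hat x)$ has first $n$ coordinates $(\lambda L/2)A^{\mathsf T}s$ with $\|s\|_\infty=1$, so its norm is at least $3\epsilon$. This proves part 2. ∎
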